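# Approximate projections can speed up the Gauss-Newton method: sharp iteration complexity without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss-Newton method with approximate projections and nonmonotone line search of Gonçalves and Menezes. The feasible set is compact and convex, the Jacobian is Lipschitz continuous, and nothing is assumed about its rank. With exact projections and line search memory $M$, the method reduces the Frank-Wolfe gap to $\epsilon$ in $O(M\epsilon^{-4})$ iterations. If the projections are computed by conditional gradient steps from the current iterate, with a tolerance floor $\delta\le\epsilon$, the bound becomes $O(M\max\{\delta,\epsilon^2\}^{-2})$. For small $\epsilon$, both bounds are attained on the cube in every fixed dimension $n\ge11$. Coarser projections therefore need *fewer* outer iterations in the worst case. An adaptive tolerance gives $O(M\epsilon^{-2})$ without knowledge of $\epsilon$. For the monotone method, we also find a local separation at nondegenerate interior minimizers of square systems with nonzero residual and corank one. There the adaptive tolerance gives linear convergence. Exact projections give the rate $\Theta(1/k)$, unless the iterates meet a singular Jacobian or approach the minimizer tangentially to the kernel.

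**Keywords:** Constrained nonlinear least squares problems; approximate projection; conditional gradient method; nonmonotone line search; iteration complexity; lower bounds.

## 1 Introduction

We consider the problem

$$\min_{x\in C}G(x):=\frac12\|F(x)\|^2,\tag{1}$$

where $C\subset\mathbb R^n$ is compact and convex, and $F$ is continuously differentiable on an open set containing $C$, with values in $\mathbb R^m$.

Gonçalves and Menezes [11] solve (1) by projecting the Gauss-Newton point approximately onto $C$, in the metric $H_k=F'(x_k)^*F'(x_k)$. They then apply the nonmonotone line search of [12]. Their global convergence theorem [11, Theorem 12] assumes that the eigenvalues of the metrics stay bounded away from zero, and it gives no rate. The complexity analysis of the related scaled gradient method in [9] rests on a similar assumption.

For Gauss-Newton metrics this assumption is restrictive. If $m=n$, then $F'$ is singular at every interior stationary point with nonzero residual. For $C=\mathbb R^n$, Powell's example [18] shows that a line search method may then converge to a nonstationary point; see also [3].

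The usual remedy is to regularize the model. This gives convergence without rank assumptions [15, 16], and $O(\epsilon^{-2})$ iteration bounds [15]. The work closest to ours is that of Ochs and Malitsky [17]. They minimize unregularized models over a compact set, use a monotone line search, and prove subsequential convergence to stationary points. Complexity results for nonmonotone searches are given in [6], and for the unconstrained Gauss-Newton method on convex problems in [7]. Newton methods with conditional gradient subsolvers are analyzed, for convex objectives, in [4, 14].

In the analyses of inexact projections that we know, the error is a price paid for cheaper iterations. Two details of the experiments in [11] suggest another view. The inner tolerance there is never allowed to fall below $10^{-2}$, in order to save inner iterations. Moreover, the undamped method was more robust with approximate projections than with exact ones. This leads to our question.

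> *Can an approximate projection be better than the exact one, even when exact projections cost nothing?*

Our first goal is to answer this in terms of worst-case complexity. Suppose that the conditional gradient method starts at $x_k$ and that its tolerance has a floor $\delta\in(0,\epsilon]$. For small $\epsilon$ and $n\ge11$, we prove that the worst-case number of outer iterations needed to reach a Frank-Wolfe gap of at most $\epsilon$ is

$$\Theta\!\left(\frac{M}{\max\{\delta,\epsilon^2\}^{2}}\right).$$

The same formula with $\delta=0$ holds for exact projections and for the relative test of [11]. Thus the floor $\delta=\epsilon$ lowers the count from $M\epsilon^{-4}$ to $M\epsilon^{-2}$.

The upper bound for $\delta=0$ is a routine argument in the spirit of [6, 17]. The new results are the dependence on $\delta$ and the lower bound. The latter holds in a fixed dimension and for *every* choice of admissible projections. That truncating an inner solver can regularize a Newton step is a familiar idea for conjugate gradients [13, 19]. We know of no earlier sharp complexity statement of this kind for approximate projections.

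Our second goal is to show that the effect also occurs on simple fixed problems. We give an adaptive tolerance that achieves $O(M\epsilon^{-2})$ for all $\epsilon$ at once. We then compare it with exact projections near minimizers of square systems with nonzero residual. On a two-dimensional problem with quadratic $F$ and strongly convex $G$, the monotone method converges linearly with the adaptive tolerance, and only like $1/k$ with exact projections.

Section 2 fixes the notation, and Subsection 2.1 gives two estimates for approximate projections. Section 3 states the method and the complexity theorems, which are proved in Subsections 3.1 and 3.2. Section 4 treats the adaptive tolerance and the local comparison.

## 2 Notation and preliminary results

For $H$ positive semidefinite, let $\|d\|_H^2=\langle d,Hd\rangle$. For nonnegative quantities, $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Let $D>0$ be the diameter of $C$. We assume the following throughout.

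**(A1)** There is $\Lambda\ge1$ such that $\|F(x)\|\le\Lambda$, $\|F'(x)\|\le\Lambda$ and $\|F'(x)-F'(y)\|\le\Lambda\|x-y\|$ for all $x,y\in C$.

Then $\nabla G$ is $2\Lambda^2$-Lipschitz on $C$. We measure stationarity by the Frank-Wolfe gap

$$\omega(x):=\max_{z\in C}\langle\nabla G(x),x-z\rangle ,$$

which vanishes exactly at the stationary points of (1). With $K:=\Lambda^2\max\{D,D^2\}$, we have

$$\omega(x)\le\Lambda D\|F(x)\|\le K.\tag{2}$$

If $C$ contains the ball of radius $\rho$ about $x$, then $\omega(x)\ge\rho\|\nabla G(x)\|$.

**Lemma 1.** *Let $a_0,\dots,a_N\ge0$ and $\rho>0$ satisfy $a_{k+1}\le\max\{a_{k-j}:0\le j\le\min\{k,M-1\}\}-\rho$ for $k<N$. Then $N\le Ma_0/\rho$.*

*Proof.* Induction gives $a_k\le a_0-\rho\lceil k/M\rceil$. Take $k=N$. □

### 2.1 Approximate projections

Fix $x\in C$, and let $g=\nabla G(x)$ and $H=F'(x)^*F'(x)$. Define the Gauss-Newton model and its gap by

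$$m_x(z):=\frac12\|F(x)+F'(x)(z-x)\|^2,\qquad \operatorname{gap}_x(z):=\max_{z'\in C}\langle\nabla m_x(z),z-z'\rangle .$$

Note that $\nabla m_x(z)=g+H(z-x)$ and $\operatorname{gap}_x(x)=\omega(x)$.

**Definition 1.** Given $\theta\in[0,1)$ and $\delta\ge0$, a point $z\in C$ is a *$(\theta,\delta)$-projection at $x$* if

$$\operatorname{gap}_x(z)\le\max\{\theta^2\|z-x\|_H^2,\ \delta\}.\tag{3}$$

If $H$ is invertible, then $\nabla m_x(z)=H(z-y)$, where $y=x-H^{-1}g$ is the Gauss-Newton point. Hence (3) with $\delta=0$ is the test analyzed in [11], and (3) with $\delta=10^{-2}$ is the test implemented there. The definition also makes sense for singular $H$. A minimizer of $m_x$ over $C$, which we call an *exact projection*, always satisfies (3).

---

**Procedure CondG$(x,\theta,\delta)$**

**Step 0.** Set $z_0=x$ and $j=0$.

**Step 1.** Compute $\bar z_j\in\operatorname{argmin}_{z\in C}\langle\nabla m_x(z_j),z\rangle$. If $z_j$ satisfies (3), return $z_j$.

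**Step 2.** Set $z_{j+1}=z_j+\gamma_j(\bar z_j-z_j)$, where $\gamma_j=\min\{1,\operatorname{gap}_x(z_j)/\|\bar z_j-z_j\|_H^2\}$, with $\gamma_j=1$ if the denominator vanishes. Increase $j$ and go to Step 1.

---

In the next two lemmas, $d:=z-x$ and $\Delta:=-\langle g,d\rangle$.

**Lemma 2.** *If $z$ is a $(\theta,0)$-projection at $x$, then*

$$\Delta\ge(1-\theta^2)\|d\|_H^2,\qquad \Delta\ge\frac{(1-\theta^2)\,\omega(x)^2}{4K}.$$

*Proof.* For all $z'\in C$, we have $\langle g+Hd,x+d-z'\rangle\le\theta^2\|d\|_H^2$. The choice $z'=x$ gives the first inequality. Choosing $z'$ to attain $\omega(x)$ gives $\omega(x)\le\Delta+\Lambda D\|d\|_H$. Since $\Delta\le\omega(x)\le K$ and $\Lambda D\le\sqrt K$, it follows that $\omega(x)\le2\sqrt{K\Delta/(1-\theta^2)}$. □

**Lemma 3.** *Let $0<\delta<\omega(x)$. Then CondG$(x,\theta,\delta)$ terminates after at least one step. Each of its iterates $z=z_j$ with $j\ge1$ satisfies*

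$$m_x(z)\le G(x),\qquad \|d\|_H^2\le2\Delta,\qquad \Delta\ge\frac{\omega(x)^2}{2K},\qquad \Delta\ge\frac{\delta}{2D}\|d\|.\tag{4}$$

*Proof.* The point $z_0=x$ fails (3). Whenever step $i$ is taken, $\operatorname{gap}_x(z_i)>\delta$, and the choice of $\gamma_i$ gives

$$m_x(z_i)-m_x(z_{i+1})\ge\tfrac12\gamma_i\operatorname{gap}_x(z_i).$$

By (2), we have $\gamma_i\ge\delta/K$ and $\gamma_0\ge\omega(x)/K$. Since $m_x\ge0$, the procedure terminates. Summing the decreases, we obtain

$$\Delta-\frac12\|d\|_H^2=m_x(x)-m_x(z)\ge\max\Big\{\frac{\omega(x)^2}{2K},\ \frac\delta2\sum_{i<j}\gamma_i\Big\}.$$

Since $\|d\|\le D\sum_{i<j}\gamma_i$, all four inequalities follow. □

The last inequality in (4) is an angle condition, and it is the source of the speed-up. An exact projection may cross $C$ along a direction in which the model is almost flat. The line search then has to shorten the whole step, including its useful part. CondG never moves along a segment whose initial slope is less than $\delta$ in magnitude.

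## 3 The method and its iteration complexity

We study the following form of the globalized method of [11].

---

**Global Gauss-Newton method with approximate projections (G-GNM-AP)**

**Step 0 (Initialization).** Choose $x_0\in C$, $\tau\in(0,1)$, an integer $M\ge1$ and $\bar\theta\in[0,1)$. Set $k=0$.

**Step 1 (Tolerances).** Choose $\theta_k\in[0,\bar\theta]$ and $\delta_k\ge0$. If $\omega(x_k)\le\delta_k$, **stop**.

**Step 2 (Approximate projection).** Compute a $(\theta_k,\delta_k)$-projection at $x_k$ and write it as $x_k+d_k$. Set $\Delta_k=-\langle\nabla G(x_k),d_k\rangle$.

**Step 3 (Backtracking).** Let $G_k^{\max}=\max\{G(x_{k-j}):0\le j\le\min\{k,M-1\}\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$G(x_k+\alpha d_k)\le G_k^{\max}-\tau\alpha\Delta_k.\tag{5}$$

**Step 4 (Update).** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and go to Step 1.

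**end**

---

**Remark 1.** In [11], a singular $H_k=F'(x_k)^*F'(x_k)$ is replaced by the identity. This makes no difference to Theorems 4, 5 and 10. The proof of the first uses only $0\preceq H_k\preceq\Lambda^2I$, and in the other two every $H_k$ is invertible.

Let $N(\epsilon):=\min\{k:\omega(x_k)\le\epsilon\}$.

**Theorem 4.** *There is a constant $c_1$, depending only on $\Lambda,D,\tau$ and $\bar\theta$, such that the following hold for every $\epsilon>0$.*

**i)** *If $\delta_k=0$ for all $k$, then $N(\epsilon)\le c_1M\epsilon^{-4}$.*

**ii)** *If $\delta_k=\delta\in(0,\epsilon]$ for all $k$ and Step 2 uses CondG, then*

$$N(\epsilon)\le\frac{c_1M}{\max\{\delta,\epsilon^2\}^2}.$$

*This remains true if CondG is interrupted after any positive number of steps.*

**Theorem 5.** *Let $n\ge11$, let $C\subset\mathbb R^n$ contain the closed unit ball, and let $\bar\theta\in[0,1)$. There is $c_2>0$, depending only on $C$ and $\bar\theta$, with the following property. For every $M\ge1$ and $\mu\in(0,c_2/M^2]$, there exist $x_0\in C$ and a map $F$ with values in $\mathbb R^{2n+1}$ such that:*

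**i)** *$F$ satisfies **(A1)** with $\Lambda=1$, and $F'$ is injective on $C$;*

**ii)** *for every $\tau\in(0,1)$, every run of G-GNM-AP from $x_0$ with $\delta_k\le\mu$, however its projections are chosen, satisfies*

$$\omega(x_k)>\sqrt\mu\qquad\text{for all }k\le c_2M/\mu^2 .$$

Taking $\mu=\max\{\delta,\epsilon^2\}$ gives the answer to our question.

**Corollary 6.** *Let $C$ be as in Theorem 5. Let $0\le\delta\le\epsilon$ and $0<\max\{\delta,\epsilon^2\}\le c_2/M^2$. Run G-GNM-AP with $\delta_k=\delta$, using CondG if $\delta>0$ and any $(\theta_k,0)$-projections if $\delta=0$. Then the supremum of $N(\epsilon)$ over all starting points, and all $F$ satisfying **(A1)** with $\Lambda=1$, obeys*

$$\sup N(\epsilon)\asymp\frac{M}{\max\{\delta,\epsilon^2\}^2},$$

*with constants that depend only on $C$, $\tau$ and $\bar\theta$.*

**Remark 2.** *(i)* The improvement needs both the floor and a suitable inner solver. By Theorem 5, no solver for the test (3) with $\delta=0$ beats $M\epsilon^{-4}$. The floor alone does not help either, since exact projections satisfy (3) for every $\delta$.

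*(ii)* With $\delta=\epsilon$ and a fixed cap on the inner iterations, Theorem 4(ii) also bounds the total number of linear minimizations by $O(M\epsilon^{-2})$.

*(iii)* As usual in worst-case analysis, the problem in Theorem 5 depends on the accuracy. Example 1 below gives a separation on one fixed problem.

### 3.1 Proof of Theorem 4

By (2), we may assume that $\epsilon\le K$. Let $k<N(\epsilon)$. Lemmas 2 and 3 give $\Delta_k\gtrsim\epsilon^2$ in both cases.

Since $\nabla G$ is $2\Lambda^2$-Lipschitz, (5) holds whenever $\alpha\le(1-\tau)\Delta_k/(\Lambda^2\|d_k\|^2)$. Hence

$$\alpha_k\ge\min\Big\{1,\frac{(1-\tau)\Delta_k}{2\Lambda^2\|d_k\|^2}\Big\},\tag{6}$$

and so

$$G_k^{\max}-G(x_{k+1})\gtrsim\min\{\Delta_k,\ (\Delta_k/\|d_k\|)^2\}.$$

Put $\mu=\max\{\delta,\epsilon^2\}$, with $\delta=0$ in case (i). Since $\|d_k\|\le D$, we have $\Delta_k/\|d_k\|\gtrsim\epsilon^2$. In case (ii), the last inequality in (4) also gives $\Delta_k/\|d_k\|\gtrsim\delta$. Finally, $\mu\lesssim\epsilon$, so $\Delta_k\gtrsim\mu^2$.

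Therefore $G_k^{\max}-G(x_{k+1})\gtrsim\mu^2$, and Lemma 1 with $a_k=G(x_k)$ completes the proof. □

### 3.2 Proof of Theorem 5

We prescribe a trajectory and extend the data to a smooth function. This technique is used for other methods in [5]. Here the trajectory has length of order $M/\mu$ and must fit into a bounded subset of a fixed space. We therefore fold it along a snowflake curve, as in Whitney's example [20]. The next lemma is an explicit instance of Assouad's embedding [1].

**Lemma 7.** *There is $\Gamma:\mathbb Z\to\mathbb C^3$ with $\Gamma(0)=0$ and*

$$\tfrac1{60}|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le9|t-t'|^{1/2},\qquad t,t'\in\mathbb Z .$$

*Proof.* For $\nu=0,1,2$, let

$$\Gamma_\nu(t)=\sum_{l\ge0,\ l\equiv\nu\ (\mathrm{mod}\ 3)}2^l\big(e^{\mathrm it/4^l}-1\big).$$

Put $T=|t-t'|\ge1$, and choose $j\ge0$ with $\pi/4<T/4^j\le\pi$. The term of index $l$ in $\Gamma(t)-\Gamma(t')$ has modulus at most $\min\{2^{l+1},T2^{-l}\}$. The sum of these bounds is at most $(4+\pi)2^j\le9\sqrt T$.

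The term of index $j$ has modulus at least $2^{j+1}\sin(\pi/8)>0.765\cdot2^j$. The other terms in the same coordinate sum to at most $(2+\pi)2^j/7<0.735\cdot2^j$. Hence that coordinate has modulus at least $0.03\cdot2^j\ge\sqrt T/60$. □

We also use the Whitney-Glaeser extension theorem; see [2, 10].

**Lemma 8.** *Let $E\subset\mathbb R^n$ be closed. Suppose that $f:E\to\mathbb R$ and $f_1:E\to\mathbb R^n$ satisfy, for all $x,x'\in E$,*

$$|f(x)-f(x')-\langle f_1(x'),x-x'\rangle|\le L_0\|x-x'\|^2,\qquad\|f_1(x)-f_1(x')\|\le L_0\|x-x'\|.$$

*Then there is a differentiable $\Phi_0:\mathbb R^n\to\mathbb R$ with $\Phi_0=f$ and $\nabla\Phi_0=f_1$ on $E$. Its gradient is Lipschitz, with a constant that depends only on $n$ and $L_0$.*

**Proof of Theorem 5.** Let $h\le\min\{1/2,M^{-2}\}$ be a power of $1/2$, to be chosen at the end. Set

$$\kappa=\frac{13}{1-\bar\theta},\qquad\sigma=\frac1{720\kappa^2},\qquad s=\sigma h,\qquad N=\frac M{h^2},\qquad b_k=\lceil k/M\rceil .$$

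*Step 1: the nominal trajectory.* Write $x=(w,v)$, with $w\in\mathbb R\times\mathbb C\times\mathbb C^3\times\mathbb R^{n-11}$ and $v\in\mathbb C$. Denote the first coordinate of $w$ by $u$. Define

$$\bar w_k=\big((-1)^ks,\ \sigma e^{\mathrm ikh},\ s\Gamma(b_k),\ 0\big),\qquad\bar v_k=\sigma\sqrt h\,e^{\mathrm ikh},\qquad t_k=\bar v_k+\frac{\bar v_{k+1}-\bar v_k}h .$$

The oscillation of $u$ will fix the step size at $h$. The rotation of $v$ will keep the gradient large. The snowflake makes room for the total decrease of $G$.

For $0\le k\le N$, Lemma 7 gives

$$2s\le\|\bar w_{k+1}-\bar w_k\|\le10s,\qquad\|\bar w_k\|\le11\sigma .$$

The number $|\bar v_k-t_k|$ does not depend on $k$ and lies in $[0.9\sigma\sqrt h,\ \sigma\sqrt h]$.

For $k\ne l$, put $\rho_{kl}=\|\bar w_k-\bar w_l\|$. We claim that

$$s\le60\rho_{kl},\qquad s^2|b_k-b_l|\le3600\rho_{kl}^2,\qquad|t_k-t_l|\le2\sqrt h\,\rho_{kl}.\tag{7}$$

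The second inequality follows from Lemma 7, and it implies the first if $b_k\ne b_l$. If $b_k=b_l$, then $h\le|k-l|h\le1$, and the second component of $\bar w_k$ gives $\rho_{kl}\ge0.9s$. The third inequality holds because $t_k=\lambda\sigma\sqrt h\,e^{\mathrm ikh}$ for a fixed $\lambda\in\mathbb C$ with $|\lambda|\le2$.

*Step 2: the problem.* For $0\le k\le N$, let

$$E_k=\{(w,v):\|w-\bar w_k\|\le s/240,\ |v-\bar v_k|\le s/240\},$$

$$q_k(w,v)=-200s^2b_k+\frac12\|w-\bar w_{k+1}\|^2+\frac12|v-t_k|^2 .$$

Let $x=(w,v)\in E_k$ and $x'\in E_l$, with $k\ne l$. By (7), $\|x-x'\|\ge\rho_{kl}/2$. In particular, the sets $E_k$ are disjoint.

The gradient $\nabla q_k-\nabla q_l$ is constant, and its norm is at most $3\rho_{kl}+20s$. Since $|v|,|t_k|,|t_l|\le2\sigma\sqrt h$, we also have

$$|q_k(x)-q_l(x)|\le200s^2|b_k-b_l|+\tfrac12(\rho_{kl}+11s)^2+8s\rho_{kl}.$$

By (7), these two bounds are at most absolute constants times $\|x-x'\|$ and $\|x-x'\|^2$, respectively. Moreover,

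$$q_k(x)-q_l(x')-\langle\nabla q_l(x'),x-x'\rangle=q_k(x)-q_l(x)+\tfrac12\|x-x'\|^2 .$$

Thus Lemma 8 applies on $\bigcup_kE_k$, with an absolute constant $L_0$. It gives a function $\Phi_0$ that agrees with $q_k$ to first order on $E_k$. Its gradient is $L_1$-Lipschitz, where $L_1$ depends only on $n$. Define

$$\Phi(x)=\Phi_0(x)+P\max\{|u|-2s,0\}^2,\qquad P=5(400+72L_1).$$

The added term vanishes near every $E_k$.

On a bounded neighborhood of $C$, both $\Phi$ and $\nabla\Phi$ are bounded by constants that depend only on $C$. Choose $K_0$, depending only on $C$, so that $K_0+\Phi\ge1$ there.

Let $H_0=\operatorname{diag}(h_1,\dots,h_n)$, where $h_i=h$ for the coordinates of $w$ and $h_i=1$ for those of $v$. Denoting the real coordinates of $x$ by $x^i$, set

$$F(x)=\Big(\big(\sqrt{h_i}\cos x^i,\ \sqrt{h_i}\sin x^i\big)_{i=1}^n,\ \sqrt{2(K_0+\Phi(x))}\Big).$$

This map satisfies **(A1)** with a constant $\Lambda_0\ge1$ that depends only on $C$. The difference $G-\Phi$ is constant, and

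$$F'(x)^*F'(x)=H_0+\frac{\nabla\Phi(x)\nabla\Phi(x)^*}{2(K_0+\Phi(x))}\succeq H_0\succeq hI.\tag{8}$$

In particular, $F'$ is injective.

*Step 3: all admissible directions are nearly the same.* Let $x=(w,v)\in E_k$, and let $x+d$ be a $(\theta,\delta)$-projection at $x$, with $\theta\le\bar\theta$ and $\delta\le\sigma^2h$. Then $\|x\|\le13\sigma$. The gradient $g=(g_w,g_v)=(w-\bar w_{k+1},\,v-t_k)$ satisfies

$$s\le\|g_w\|\le10s+s/240,\qquad0.8\sigma\sqrt h\le|g_v|\le1.1\sigma\sqrt h.\tag{9}$$

Let $H=F'(x)^*F'(x)$ and $d^*=-H^{-1}g$. By (8) and (9),

$$\|d^*\|_H^2\le\langle g,H_0^{-1}g\rangle\le144\sigma^2h .$$

Hence $\|d^*\|\le12\sigma$, and $x+d^*\in C$. Using this point in the definition of the gap, we get

$$\|d-d^*\|_H^2\le\operatorname{gap}_x(x+d)\le\max\{\bar\theta^2\|d\|_H^2,\ \sigma^2h\}.$$

It follows that $\|d\|_H\le\kappa\sigma\sqrt h$, and so $\|d\|\le\kappa\sigma$ and $\|x+d\|\le1/2$. As $C$ contains the unit ball,

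$$\|g+Hd\|\le2\operatorname{gap}_x(x+d)\le2\kappa^2\sigma^2h .$$

Since $\|g\|\le1$, (8) also gives

$$\|(H-H_0)d\|\le|\langle g,d\rangle|\le\|d^*\|_H\|d\|_H\le\kappa^2\sigma^2h .$$

By the choice of $\sigma$, we conclude that

$$H_0d=-g+r,\qquad\|r\|\le3\kappa^2\sigma^2h=s/240.\tag{10}$$

Put $\Delta=-\langle g,d\rangle$. From (9) and (10), we obtain

$$0<h\Delta\le123s^2,\qquad\|hd\|\le12s.\tag{11}$$

The point $(w^+,v^+)=x+hd$ satisfies

$$w^+=\bar w_{k+1}+r_w,\qquad v^+-\bar v_{k+1}=(1-h)(v-\bar v_k)+hr_v.\tag{12}$$

Hence $x+hd\in E_{k+1}$ if $k<N$.

*Step 4: the line search returns $h$.* Start at $x_0=(\bar w_0,\bar v_0)$, and consider any run with $\delta_k\le\sigma^2h$. Let $k<N$, and assume that $\alpha_j=h$ for all $j<k$. By Step 3, $x_j\in E_j$ for $j\le k$. For the moment, let $x_{k+1}$ denote the trial point $x_k+hd_k\in E_{k+1}$.

We first compare function values. Put $e_j=v_j-\bar v_j$ and $a_j=\bar v_j-t_j$. Then

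$$|e_j|\le\frac s{240},\qquad|e_{j+1}-e_j|\le\frac{hs}{120},\qquad|a_j|\le\sigma\sqrt h,\qquad|a_{j+1}-a_j|\le\sigma h^{3/2},$$

where the second inequality comes from (12). Hence $\langle a_j,e_j\rangle$ changes by at most $\sqrt h\,s^2/80$ per step.

Since $|a_j|$ is constant and $M\sqrt h\le1$, the quantity $\frac12|v_j-t_j|^2=\frac12|a_j+e_j|^2$ changes by at most $s^2$ over $M$ or fewer steps. Also, $\frac12\|w_j-\bar w_{j+1}\|^2\in[0,61s^2]$. Therefore

$$\big|G(x_j)-G(x_l)-200s^2(b_l-b_j)\big|\le62s^2\qquad(0\le j\le l\le k+1,\ \ l-j\le M).\tag{13}$$

Take $l=k+1$ and $j=\max\{0,k+1-M\}$. Then $b_l-b_j=1$, and $G(x_j)\le G_k^{\max}$. By (13) and (11),

$$G_k^{\max}-G(x_k+hd_k)\ge138s^2\ge\tau h\Delta_k .$$

Thus $\alpha=h$ satisfies (5).

Next consider a larger trial step $\alpha=Th$, with $2\le T\le1/h$. The $u$-coordinate of $x_k+Thd_k$ has modulus at least

$$\Big(2-\frac1{120}\Big)Ts-\Big(1+\frac1{240}\Big)s\ge2s+0.48\,Ts .$$

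So the added term in $\Phi$ is at least $PT^2s^2/5$ at this point. By (11),

$$\Phi_0(x_k+Thd_k)\ge\Phi_0(x_k)-(123+72L_1)T^2s^2 .$$

Hence $G(x_k+Thd_k)\ge G(x_k)+277T^2s^2$. On the other hand, (13) gives $G_k^{\max}\le G(x_k)+262s^2$. Every larger step is therefore rejected, and $\alpha_k=h$.

*Step 5: conclusion.* By induction, $x_k\in E_k$ for all $k\le N$. The method does not stop earlier, because (9) gives

$$\omega(x_k)\ge\tfrac12\|\nabla G(x_k)\|>\tfrac14\sigma\sqrt h\ge\sigma^2h .$$

Now replace $F$ by $F/\Lambda_0$, so that **(A1)** holds with $\Lambda=1$. This divides $G$, the metrics and all gaps by $\Lambda_0^2$. For the new problem, every run with $\delta_k\le\sigma^2h/\Lambda_0^2$ has

$$\omega(x_k)>\frac{\sigma\sqrt h}{4\Lambda_0^2}\qquad\text{for all }k\le M/h^2 .$$

Choose $h$ with $16\Lambda_0^4\mu/\sigma^2\le h<32\Lambda_0^4\mu/\sigma^2$, and let $c_2=\sigma^4/(32\Lambda_0^4)^2$. The hypothesis $\mu\le c_2/M^2$ ensures that $h\le\min\{1/2,M^{-2}\}$, and the theorem follows. □

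## 4 An adaptive tolerance and local convergence

A fixed floor requires a target accuracy, and the method stops once the gap reaches the floor. In the spirit of the forcing terms of [8], we now take

$$\delta_k=\min\{1/2,\ \|F(x_k)\|\}\;\omega(x_k).\tag{14}$$

The number $\omega(x_k)$ is provided by the first linear minimization in CondG. In the statements about limits below, the run is assumed to be infinite.

**Theorem 9.** *Let G-GNM-AP use CondG with the tolerance* (14).

**i)** *There is $c_3$, depending only on $\Lambda,D$ and $\tau$, such that $N(\epsilon)\le c_3M\epsilon^{-2}$ for all $\epsilon>0$.*

**ii)** *Suppose that $\tau<1/2$ and $x_k\to x_*\in\operatorname{int}C$, where $F(x_*)=0$ and $F'(x_*)$ is injective. Then the convergence is quadratic.*

**iii)** *Suppose that $M=1$ and $x_k\to x_*\in\operatorname{int}C$, where $F$ is $C^2$ near $x_*$, $F(x_*)\ne0$, $\nabla G(x_*)=0$ and $\nabla^2G(x_*)\succ0$. Then $G(x_k)-G(x_*)$ converges to zero Q-linearly, whatever the rank of $F'(x_*)$.*

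Exact projections behave differently in the situation of part (iii). Recall that $F'(x_*)$ must be singular there if $m=n$.

**Theorem 10.** *Let $m=n\ge2$ and $M=1$, and let G-GNM-AP use exact projections, with $\delta_k=0$. Suppose that $x_k\to x_*$, with $x_*$ as in Theorem 9(iii). Assume that $F'(x_*)$ has rank $n-1$ and that every $F'(x_k)$ is invertible. Then one of the following holds.*

**i)** *$\operatorname{dist}(x_k-x_*,\ker F'(x_*))=o(\|x_k-x_*\|)$, and $G(x_k)-G(x_*)$ converges to zero Q-linearly.*

**ii)** *$G(x_k)-G(x_*)\asymp1/k$ and $\|x_k-x_*\|\asymp k^{-1/2}$ for large $k$.*

**Example 1.** Let $C=[-1,1]^2$, $M=1$ and

$$F(u,v)=(1+u^2/2,\ v).$$

Then $G$ is strongly convex, with minimizer $x_*=0$. Take $|u_0|\le1/4$ irrational and $0<|v_0|\le1/4$. Monotonicity gives $|u_k|\le1/2$ for all $k$. By convexity, $G(x)-G(x_*)\le\omega(x)$. So both versions of the method converge to $x_*$, by Theorems 4(i) and 9(i).

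With the tolerance (14), the convergence is finite or linear, by Theorem 9(iii).

If $u_k\ne0$, the exact projection is $(-\operatorname{sign}u_k,0)$. With exact projections, we therefore have $\alpha_k\le1/2$ and

$$u_{k+1}=(1-\alpha_k)u_k-\alpha_k\operatorname{sign}u_k,\qquad v_{k+1}=(1-\alpha_k)v_k .$$

Every $u_k$ is irrational, so every $F'(x_k)$ is invertible and Theorem 10 applies. In case (i) of that theorem, we would have $\sum_k\alpha_k\le\sum_k|u_{k+1}-u_k|<\infty$. Then $v_k$ would not tend to zero, a contradiction.

Thus, from almost every starting point in $[-1/4,1/4]^2$, exact projections give $G(x_k)-G(x_*)\asymp1/k$.

### 4.1 Proof of Theorem 9

(i) Fix an iteration at which the method does not stop, and drop the index $k$ from $x_k$, $d_k$ and $\Delta_k$. Put

$$\omega=\omega(x),\qquad r=\|F(x)\|,\qquad r_+=\|F(x_{k+1})\|,\qquad W=\sqrt{2G_k^{\max}} .$$

By (2), $\omega\lesssim r\le W\lesssim1$. Since $\delta_k\ge r\omega/(2\Lambda)$, Lemma 3 gives

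$$\Delta\gtrsim\omega^2,\qquad\Delta\gtrsim r\omega\|d\|.\tag{15}$$

Let $\alpha\in(0,1]$ and $T=\alpha\|d\|$. By (4), $m_x(x+\alpha d)\le G(x)-\alpha(1-\alpha)\Delta\le G(x)$. The linearization error of $F$ at $x+\alpha d$ is at most $\Lambda T^2/2$. Hence

$$\|F(x+\alpha d)\|\le r+\frac\Lambda2T^2,\qquad G(x+\alpha d)\le G(x)-\alpha(1-\alpha)\Delta+\frac\Lambda2rT^2+\frac{\Lambda^2}8T^4.\tag{16}$$

We claim that

$$\alpha_k\Delta\gtrsim r\omega^2.\tag{17}$$

If $\alpha_k\ge(1-\tau)/4$, this follows from (15). Otherwise $\alpha=2\alpha_k<(1-\tau)/2$ was rejected. For this $\alpha$, (15) and (16) give

$$r\omega T\lesssim\alpha\Delta\lesssim rT^2+T^4 .$$

Hence $T\gtrsim\min\{\omega,(r\omega)^{1/3}\}\gtrsim\omega$, and (17) follows again.

Next we show that $W-r_+\gtrsim\omega^2$. By (5), we have $W-r_+\ge\tau\alpha_k\Delta/W$. There are three cases.

- If $r\ge W/4$, the assertion follows from (17).
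- If $r_+\le W/2$, then $W-r_+\ge W/2\gtrsim\omega\gtrsim\omega^2$.
- If $r<W/4$ and $r_+>W/2$, the first inequality in (16) gives $\alpha_k\|d\|\gtrsim\sqrt W\gtrsim W$. Then (15) yields $\alpha_k\Delta\gtrsim r\omega W\gtrsim\omega^2W$.

Lemma 1 with $a_k=\|F(x_k)\|$ proves (i).

(ii) Let $k$ be large, and put $e=\|x_k-x_*\|$ and $z=x_k+d_k$. Then $r\asymp e$ and $\delta_k\lesssim e^2$. By (4), $\|d_k\|_{H_k}^2\le2\Delta_k\le2r\|d_k\|_{H_k}$, so $\|d_k\|\lesssim e$.

Hence $C$ contains a ball of fixed radius about $z$, and (3) gives $\|\nabla m_{x_k}(z)\|\lesssim e^2$. Taylor's formula gives $\|\nabla m_{x_k}(x_*)\|\lesssim e^2$. The matrices $H_k$ are uniformly positive definite, so $\|z-x_*\|\lesssim e^2$.

It follows that $G(z)=O(e^4)$ and $\Delta_k=r^2+O(e^3)$. Therefore

$$G(x_k)-\tau\Delta_k=(\tfrac12-\tau)r^2+O(e^3)\ge G(z).$$

The unit step is accepted, and $\|x_{k+1}-x_*\|\lesssim e^2$.

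(iii) For large $k$, we have $r\gtrsim1$ and $\omega(x_k)^2\gtrsim\|\nabla G(x_k)\|^2\gtrsim G(x_k)-G(x_*)$. Thus (5) and (17) give $G(x_k)-G(x_{k+1})\gtrsim G(x_k)-G(x_*)$. □

### 4.2 Proof of Theorem 10

Assume that $x_*=0$, and consider only large $k$. Let the unit vector $e$ span $\ker F'(0)$, and let $Q=\nabla^2G(0)$. Write

$$g_k=\nabla G(x_k),\qquad p_k=|\langle g_k,e\rangle|,\qquad y_k=\operatorname{dist}(x_k,\mathbb Re),\qquad f_k=G(x_k)-G(0).$$

Since $Q\succ0$, we have

$$\|g_k\|\asymp\|x_k\|\asymp p_k+y_k,\qquad f_k\asymp\|x_k\|^2 .$$

Note that $x_k\ne0$, because $F'(x_k)$ is invertible. Decompose $d_k=\lambda_ke+d_k'$, with $d_k'\perp e$.

*The direction is long.* The vector $F(0)\ne0$ is orthogonal to the range of $F'(0)$. Hence the Newton steps $-F'(x_k)^{-1}F(x_k)$ have no bounded subsequence. So the unconstrained minimizer of $m_{x_k}$ lies outside $C$, and the exact projection lies on the boundary of $C$. Thus $\|d_k\|\asymp1$.

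*The size of $\Delta_k$.* Lemma 2 gives $\Delta_k\gtrsim\|x_k\|^2$. For a fixed small $\rho>0$, the points $x_k\pm\rho e$ lie in $C$, and $\|F'(x_k)e\|\le\Lambda\|x_k\|$. Comparing the exact projection with these points gives

$$\Delta_k\ge m_{x_k}(x_k)-m_{x_k}(x_k+d_k)\ge\rho p_k-O(\|x_k\|^2).$$

Hence $\Delta_k\gtrsim p_k+\|x_k\|^2$.

Lemma 2 also gives $\|F'(x_k)d_k\|^2\le\Delta_k$. Therefore

$$\|d_k'\|\lesssim\|F'(0)d_k\|\lesssim\sqrt{\Delta_k}+\|x_k\|\lesssim\sqrt{\Delta_k},$$

and so $\Delta_k\lesssim p_k+\|x_k\|\sqrt{\Delta_k}$. Altogether,

$$\Delta_k\asymp p_k+\|x_k\|^2\asymp p_k+y_k^2,\qquad\|d_k'\|\lesssim\sqrt{\Delta_k},\qquad|\lambda_k|\asymp1.\tag{18}$$

*The line search.* Let $\varphi(t)=G(x_k+td_k)$ and $\kappa_k=\langle Qd_k,d_k\rangle\asymp1$. The segment $[x_k,x_{k+1}]$ shrinks to $0$, so $\varphi''=(1+o(1))\kappa_k$ uniformly on $[0,\alpha_k]$. Hence (5) gives

$$\alpha_k\kappa_k\le(2-2\tau+o(1))\Delta_k ,$$

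while (6) gives $\alpha_k\gtrsim\Delta_k$. Since $\tau\alpha_k\Delta_k\le f_k-f_{k+1}\le\alpha_k\Delta_k$, we obtain

$$\alpha_k\asymp\Delta_k,\qquad f_k-f_{k+1}\asymp\Delta_k^2.\tag{19}$$

Also, $\varphi'(\alpha_k)=-\Delta_k+(1+o(1))\alpha_k\kappa_k$. The two bounds on $\alpha_k$ thus give a constant $q<1$ such that

$$|\langle g_{k+1},d_k\rangle|\le q\,|\langle g_k,d_k\rangle| .$$

Insert $d_k=\lambda_ke+d_k'$ in this inequality. By monotonicity, $\|x_{k+1}\|\lesssim\|x_k\|$. So (18) yields

$$p_{k+1}\le qp_k+O\big(\|x_k\|\sqrt{p_k}+\|x_k\|^2\big).$$

Apply Young's inequality, together with $\|x_k\|^2\lesssim p_k^2+y_k^2$. Note also that $|y_{k+1}-y_k|\le\alpha_k\|d_k'\|$. We find constants $q_1<1$ and $B$ such that

$$p_{k+1}\le q_1p_k+By_k^2,\qquad|y_{k+1}-y_k|\le B(p_k+y_k^2)^{3/2}.\tag{20}$$

*The two cases.* Suppose that $y_k=o(\|x_k\|)$. Then $p_k\asymp\|x_k\|$, and (18) and (19) give $f_k-f_{k+1}\asymp f_k$. This is case (i).

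Otherwise, there is $R$ such that $p_k\le Ry_k$ for infinitely many $k$. At such an index $y_k>0$, and (20) gives

$$y_{k+1}=y_k\big(1+O(\sqrt{y_k})\big),\qquad p_{k+1}\le(q_1R+By_k)y_k .$$

If the index is large enough, then $p_{k+1}\le Ry_{k+1}$. By induction, $p_k\le Ry_k$ for all large $k$, and $y_{k+1}/y_k\to1$. Dividing the first inequality in (20) by $y_{k+1}^2$, we get

$$\frac{p_{k+1}}{y_{k+1}^2}\le(1+o(1))\Big(q_1\frac{p_k}{y_k^2}+B\Big).$$

Hence $p_k\lesssim y_k^2$, and (18) gives $\Delta_k\asymp f_k$. By (19), $f_k-f_{k+1}\asymp f_k^2$. Therefore $1/f_{k+1}-1/f_k\asymp1$, which gives case (ii). □

## 5 Final remark

On a compact set, the method of [11] finds approximately stationary points without any eigenvalue assumption. Its worst-case number of outer iterations then improves as the conditional gradient tolerance is relaxed. It falls from $M\epsilon^{-4}$ for exact projections to $M\epsilon^{-2}$ for the floor $\delta=\epsilon$, and every intermediate order is sharp.

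We have not tried to minimize the dimension $11$ in Theorem 5, and the exponents in lower dimensions remain open. The comparison between linear and $1/k$ convergence is proved only for $M=1$. Our results concern the method with line search, so they do not by themselves explain the robustness observed in [11] for the undamped method.
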